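\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\def\Real{\mathbb{R}}
\def\wt{\widetilde}
\def\eps{\epsilon}
\def\CC{\mathcal{C}}
\def\EC{\mathcal{E}}
\def\GC{\mathcal{G}}
\def\IC{\mathcal{I}}
\def\NC{\mathcal{N}}
\def\TC{\mathcal{T}}
\def\VC{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}

\title{Nonnegative Factorization of Near-Separable Matrices\\
Is Tractable Exactly to Second Order in the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separability is the standard assumption under which nonnegative matrix
factorization (NMF) becomes tractable. In the presence of noise, however, the
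known guarantees concern the selection of columns, and the resulting
factorization can miss the residual of the true one by an amount proportional
to the noise level. This paper determines how well the NMF objective itself can
be minimized. Suppose that every column carries noise of size at most $\eps$,
the basis matrix satisfies $\|Fx\|\ge\gamma\|x\|_1$, and $\eps\le\gamma/1000$.
We give a polynomial-time algorithm whose residual exceeds that of the best
near-separable factorization by only $O(\eps^2/\gamma)$ per column. The constant
does not depend on the dimension, the rank, the number of columns or the
condition number. We then show that the second-order term cannot be removed
unless $\mathrm{P}=\mathrm{NP}$, even for well-conditioned matrices that have an
exact factorization. In the $1$-norm, the two bounds agree up to an absolute
constant. In particular, exact NMF is NP-hard in every neighborhood of the
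separable matrices.
\end{abstract}

\section{Introduction}

Consider a $d$-by-$m$ matrix
\begin{equation}\label{Eq: model}
 \wt A=FW+N \quad\mbox{with}\quad F\in\Real^{d\times r}_+
 \ \mbox{and}\ W=(I,K)\Pi\in\Real^{r\times m}_+,
\end{equation}
where $\Pi$ is a permutation matrix and every column of $K$ sums to at most one.
The product $FW$ is called {\it separable}, and $\wt A$ is called
{\it near-separable} with {\it basis matrix} $F$ and {\it noise matrix} $N$.
Nonnegative matrix factorization (NMF) asks for nonnegative $F'$ and $W'$ of
inner dimension $r$ that minimize the {\it residual} $\|\wt A-F'W'\|$. It is
NP-hard \cite{Vav09}, whereas for separable matrices it can be solved exactly in
polynomial time \cite{Aro12}.

A long line of work examines how much of this tractability survives noise
\cite{Aro12,Bit12,Gil13,Gil14,Gil15,Miz15,Miz21,Bar24}. The algorithms select $r$
columns of $\wt A$, and the analyses bound their distance from the columns of
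$F$. In his study of the preconditioned successive projection algorithm (SPA)
for $d>r$, Mizutani \cite{Miz15} measured the noise by the matrix norm $\|N\|_2$.
This quantity is also the residual of the factorization $(F,W)$. His setting
therefore suggests a more demanding task, in which the output is judged by the
same norm as the noise.
\begin{quote}
 {\bf (Near-Separable Fitting Problem)} \ Given $\wt A$ of the form
 (\ref{Eq: model}), find $F'\in\Real^{d\times r}_+$ and
 $W'\in\Real^{r\times m}_+$ that make the {\it excess}
 $\|\wt A-F'W'\|-\|\wt A-FW\|$ as small as possible.
\end{quote}
An algorithm with no excess would mean that NMF stays tractable near the
separable matrices. Column selection gives only an excess of first order in the
noise.

We prove that the smallest excess attainable in polynomial time is exactly of
second order, assuming $\mathrm{P}\ne\mathrm{NP}$. Theorem \ref{Theo: upper}
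gives the algorithmic bound, and Theorem \ref{Theo: lower} the matching
hardness. The first theorem holds for every $d\ge r$, its allowed noise range
does not shrink with $m$, and its bound contains no condition number.

Section \ref{Sec: results} reviews the earlier guarantees, describes the
algorithm and states the results. The algorithm is analyzed in
Section \ref{Sec: upper}, and the hardness is proved in Section \ref{Sec: lower}.

\subsection{Notation and Terminology}

The $i$th column of a matrix $A$ is written as $a_i$ and its $(k,i)$th element
as $A_{ki}$. The $j$th element of a vector $w$ is $w(j)$. We write $A(\IC)$ for
the submatrix with column indices in $\IC$, $e$ for the all-ones vector, and
$e_j$ for the $j$th unit vector. Inequalities between matrices are elementwise.
The norms $\|A\|_1$, $\|A\|_2$ and $\|A\|_F$ are the largest $1$-norm of a
column, the largest singular value and the Frobenius norm. The smallest singular
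value and the condition number are $\sigma_{\min}(A)$ and $\kappa(A)$.

We treat two settings at once. The unadorned symbol $\|\cdot\|$ and the number
$\nu$ have the following meanings.
\begin{center}
\begin{tabular}{llll}
 \hline
 & vectors in $\Real^d$ & $d$-by-$m$ matrices & $\nu$\\ \hline
 $1$-norm setting & $\|\cdot\|_1$ & $\|\cdot\|_1$ & $1$\\
 Euclidean setting & $\|\cdot\|_2$ & either $\|\cdot\|_F$ or $\|\cdot\|_2$ & $\sqrt m$\\
 \hline
\end{tabular}
\end{center}
In both, $\|A\|\le\nu\max_i\|a_i\|$. The distance $\dist(p,\CC)$ from a point to
a set is measured in the vector norm of the setting. Constants hidden in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Tools from Convex Analysis}

Let $\Delta=\{w\in\Real^r_+:e^\top w\le1\}$. For $B\in\Real^{d\times r}$, the set
$B\Delta$ is the convex hull of the origin and the columns of $B$. Its support
function is
\[
 h_B(u)=\max\{0,u^\top b_1,\ldots,u^\top b_r\}.
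\]
By a {\it direction} we mean a vector $u$ with $|u^\top x|\le\|x\|$ for all $x$.
For a compact convex set $\CC$ and $\eta\ge0$, the separation theorem gives
\begin{equation}\label{Eq: duality}
 \dist(p,\CC)\le\eta
 \iff u^\top p\le\max_{x\in\CC}u^\top x+\eta\ \mbox{ for all directions } u.
\end{equation}

\section{Residual of NMF for Near-Separable Matrices}\label{Sec: results}

We first recall what column selection achieves and why it cannot go beyond first
order. Next, we describe an algorithm that moves the selected columns by solving
one convex problem. We then state the results.

\subsection{Review of Column Selection}\label{Subsec: review}

In the $1$-norm setting, with normalized columns and $\|N\|_1\le\eps$, Arora et
al.\ \cite{Aro12} obtain residual $O(\eps/\alpha)$ for $\eps=O(\alpha^2)$. Here,
$\alpha$ is the smallest distance from a column of $F$ to the convex hull of the
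others. Bittorf et al.\ \cite{Bit12} obtain residual $2\eps$ for
$\eps=O(\alpha^2/r)$, under an extra assumption that keeps the other columns away
from those of $F$. Without that assumption, postprocessed versions of their
method have error $O(r\eps)$ divided by a conditioning parameter
\cite{Gil13,Miz21}.

In the Euclidean setting, SPA finds the columns of $F$ within
$O(\kappa(F)^2\eps)$ for small noise \cite{Gil14}, and preconditioning lowers
this to $O(\kappa(F)\eps)$ when $d=r$ \cite{Gil15}. Barbarino and Gillis
\cite{Bar24} showed that these orders are tight. For general $d$, Theorem 3 of
\cite{Miz15} states the bound $(432\kappa(F)+4)\|N\|_2$ under the condition
\begin{equation}\label{Eq: Mizutani}
 \|N\|_2\le\frac{\sigma_{\min}(F)}{1225\sqrt r}.
\end{equation}
Fitting nonnegative weights to the selected columns then gives residual
$O(\sqrt m\,\kappa(F)\|N\|_2)$. Mizutani and Tanaka \cite{Miz17} use SPA to obtain
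a nearly optimal rank-$r$ approximation, but its factors are not required to be
nonnegative.

A first-order loss is inherent in column selection. Let $\wt A$ consist of the
six vectors $(1-t)e_j+te_k\in\Real^3$ with $j\ne k$, where $0<t\le1/10$. It has
the exact factorization $I\cdot\wt A$. Suppose that nonnegative combinations of
three of its columns fit all six within $t/4$ in the $1$-norm. A column near $e_j$
must then put weight more than $1/2$ on selected columns near $e_j$. Hence,
exactly one column near each $e_j$ is selected, say $(1-t)e_1+te_2$ for $j=1$.
But then the fit to $(1-t)e_1+te_3$ has second element larger than $t/2$, a
contradiction.

In this example, the columns of the best basis matrix are close to data points
without being data points. We let our algorithm compete with all such
factorizations.

\begin{defi}\label{Def: anchored}
 Let $F\in\Real^{d\times r}_+$, and let $W$ have columns
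 $w_1,\ldots,w_m\in\Delta$. The pair $(F,W)$ is an {\it $(\eps,\gamma)$-anchored
 factorization} of $\wt A$ if
 \begin{enumerate}[(a)]
  \item $\|\wt a_i-Fw_i\|\le\eps$ for all $i=1,\ldots,m$;
  \item for each $j=1,\ldots,r$, there is an index $i(j)$ with
        $\|\wt a_{i(j)}-f_j\|\le\eps$;
  \item $\|Fx\|\ge\gamma\|x\|_1$ for all $x\in\Real^r$.
 \end{enumerate}
\end{defi}
The pair in (\ref{Eq: model}) satisfies (a) and (b) whenever
$\max_i\|n_i\|\le\eps$. In the Euclidean setting, (c) holds with
$\gamma=\sigma_{\min}(F)/\sqrt r$.

\subsection{Column Selection Followed by Convex Correction}

Throughout this subsection and Section \ref{Sec: upper}, we put
$\delta=\eps/\gamma$. Algorithm \ref{Alg: select} supplies a starting point. Its
step 2 follows the robust loner test of \cite{Aro12}. We replace the distance
between two columns, used there, by a test of whether the reflection of one
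through the other stays near the convex hull of the data. Describing
neighborhoods in a convex body by reflections goes back to Macbeath \cite{Mac52}.

\begin{algorithm}[h]
 \caption{Column selection}\label{Alg: select}
 \textbf{Input:} $\wt A\in\Real^{d\times m}$ and $\eps>0$. \quad
 \textbf{Output:} An index set $\IC$.
 \begin{enumerate}
  \item[\textbf{1:}] Let $\CC$ be the convex hull of $0,\wt a_1,\ldots,\wt a_m$.
   Compute $D(i,l)=\dist(2\wt a_l-\wt a_i,\CC)$ for all $i$ and $l$.
  \item[\textbf{2:}] Call $i$ a {\it candidate} if $\wt a_i$ is at distance more
   than $2\eps$ from the convex hull of $\{0\}\cup\{\wt a_l:D(i,l)>4\eps\}$.
  \item[\textbf{3:}] Start with $\IC=\emptyset$ and scan the candidates. Add $i$
   to $\IC$ if $D(i,l)>12\eps$ for all $l$ already in $\IC$.
 \end{enumerate}
\end{algorithm}

Let $B=\wt A(\IC)$ and $r=|\IC|$, and let $V$ contain the weights of the best fit
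by $B$. Near $(B,V)$, we replace a product $GY$ by its linearization
$BY+(G-B)V$, as in a Gauss--Newton step. The new basis matrix $G$ ranges over the
convex set
\[
 \NC=\bigl\{G\in\Real^{d\times r}_+:\
 \dist\bigl(\pm(g_j-b_j),\,9\delta(B\Delta-b_j)\bigr)\le10\eps
 \mbox{ for all $j$ and both signs}\bigr\}.
\]
This leads to the convex problem
\[
 \begin{array}{lll}
 \mathsf{R}(B,V): & \mbox{minimize} & \|\wt A-BY-(G-B)V\|,\\[2pt]
 & \mbox{subject to} & G\in\NC,\\[2pt]
 & & y_i\in\Delta \ \mbox{ and } \ \|\wt a_i-By_i-(G-B)v_i\|\le2\eps
 \ \mbox{ for all } i,
 \end{array}
\]
in the variables $G$ and $Y$.

The neglected term $(G-B)(Y-V)$ is of second order, but a direct bound on it
involves the condition number, because $g_j-b_j$ may be much longer than $\eps$.
The shape of $\NC$ removes this factor. It lets a vertex move far in a direction
only if the vertex is far from being extreme in that direction. As a result,
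almost all of the neglected term can be absorbed by a change of weights. Step 4
of Algorithm \ref{Alg: main} makes this change.

\begin{algorithm}[h]
 \caption{NMF by convex correction}\label{Alg: main}
 \textbf{Input:} $\wt A\in\Real^{d\times m}$ and $\eps,\gamma>0$. \quad
 \textbf{Output:} Nonnegative matrices $F'$ and $W'$.
 \begin{enumerate}
  \item[\textbf{1:}] Run Algorithm \ref{Alg: select} on $(\wt A,\eps)$, and set
   $B=\wt A(\IC)$.
  \item[\textbf{2:}] For each $i$, find $v_i\in\Delta$ minimizing
   $\|\wt a_i-Bv_i\|$.
  \item[\textbf{3:}] Compute an optimal solution $(G^*,Y^*)$ of $\mathsf{R}(B,V)$.
   Set $F'=G^*$ and $P=BY^*+(G^*-B)V$.
  \item[\textbf{4:}] For each $i$, find $w'_i\in\Delta$ minimizing
   $\|p_i-F'w'_i\|$.
 \end{enumerate}
\end{algorithm}

\subsection{Our Results and Their Comparison with Earlier Bounds}

\begin{theo}\label{Theo: upper}
 Let $0<\eps\le\gamma/1000$, and let $(F,W)$ be any $(\eps,\gamma)$-anchored
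 factorization of $\wt A$. Then, Algorithm \ref{Alg: main} on
 $(\wt A,\eps,\gamma)$ returns, in polynomial time, nonnegative $F'$ and $W'$ of
 the same sizes as $F$ and $W$ such that
 \[
  \|\wt A-F'W'\|\le\|\wt A-FW\|+2000\,\nu\,\frac{\eps^2}{\gamma}.
 \]
\end{theo}

\begin{theo}\label{Theo: lower}
 There are absolute constants $c,\eps_0>0$ with the following property. For every
 fixed rational $\eps\in(0,\eps_0]$, given $\wt A\in\Real^{d\times m}_+$ of rank
 $r$, it is NP-hard to distinguish between two cases.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\wt A=FW$ holds exactly for a pair of inner dimension $r$ that is
   $(\eps,1/2)$-anchored in the $1$-norm setting and has
   $\sigma_{\min}(F)\ge1/2$ and $\kappa(F)\le4$.
  \item All nonnegative $F'$ and $W'$ of inner dimension at most $(1+c)r$ satisfy
   \[
    \|\wt A-F'W'\|_F\ge c\sqrt m\,\eps^2,
    \quad\mbox{and hence}\quad \|\wt A-F'W'\|_1\ge c\,\eps^2.
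   \]
 \end{enumerate}
\end{theo}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the constant $2000$ cannot be replaced by
an arbitrarily small one in the $1$-norm setting. For the Frobenius norm, the
upper bound on the excess is $O(\sqrt{rm}\,\eps^2/\sigma_{\min}(F))$ and the lower
bound is $\Omega(\sqrt m\,\eps^2/\sigma_{\min}(F))$. They agree in their
dependence on $\eps$; we leave open whether the factor $\sqrt r$ is needed.

\begin{remark}\label{Rem: search}
 The parameters need not be known. If they lie between $2^{-L}$ and $2^L$, we can
 run Algorithm \ref{Alg: main} on $O(L^2)$ pairs of powers of $1.1$, discard the
 runs that fail, and keep the output with the smallest residual. Increasing $\eps$
 and decreasing $\gamma$ preserves Definition \ref{Def: anchored}. Hence,
 Theorem \ref{Theo: upper} holds for this search with $1225$ and $2700$ in place
 of $1000$ and $2000$.
\end{remark}

If every column of $F$ has rows of its own, Algorithm \ref{Alg: main} competes
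with the global optimum of NMF, with no restriction on the competing factors.

\begin{coro}\label{Coro: global}
 Let $\wt A$ be of the form (\ref{Eq: model}) with $\|F\|_1\le1$ and
 $\|N\|_1\le\eps$. Suppose that, for each $j$, the elements of $f_j$ in the rows
 where all other columns of $F$ vanish sum to at least $\rho$. If
 $0<\eps\le\rho^2/44000$, then Algorithm \ref{Alg: main} on
 $(\wt A,22\eps/\rho,\rho/2)$ returns $F'$ and $W'$ with
 \[
  \|\wt A-F'W'\|_1\le
  \inf_{F^*\in\Real^{d\times r}_+,\ W^*\in\Real^{r\times m}_+}
  \|\wt A-F^*W^*\|_1+O(\eps^2/\rho^3).
 \]
 For $\rho=1/7$ and every sufficiently small fixed $\eps$, approximating the
 infimum within $c'\eps^2$ is NP-hard, where $c'>0$ is an absolute constant.
\end{coro}

In the noise model of \cite{Miz15}, we obtain a relative-error guarantee and
locate the noise level at which such guarantees end.

\begin{coro}\label{Coro: ratio}
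 In the Euclidean setting, consider matrices of the form (\ref{Eq: model}) with
 $0<\|N\|_2\le\mu\,\sigma_{\min}(F)/\sqrt r$.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $\mu\le1/1225$, then Algorithm \ref{Alg: main} with the search of
   Remark \ref{Rem: search} achieves
   \[ \|\wt A-F'W'\|\le(1+2700\,\mu\sqrt m)\,\|N\|. \]
  \item Fix $a,b>0$ with $a+b<1/2$, and let $\mu=m^{-a}$. Unless
   $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds
   nonnegative factors of inner dimension $r$ with $\|\wt A-F'W'\|\le m^b\|N\|$.
 \end{enumerate}
\end{coro}

Part (a) covers the whole range (\ref{Eq: Mizutani}). The ratio
$O(\sqrt m\,\kappa(F))$ from Section \ref{Subsec: review} does not improve as the
noise decreases, whereas this one tends to one. For $\mu=m^{-a}$ with $0<a<1/2$,
the two parts show that the best exponent of $m$ in the ratio is $1/2-a$.

Theorem \ref{Theo: upper} needs only a bound on each column of $N$. It allows
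$\|n_i\|_2\le\sigma_{\min}(F)/(1000\sqrt r)$, while Corollary 1 of \cite{Miz15}
requires $O(\sigma_{\min}(F)/\sqrt{rm})$. When the noise is spread over the
columns, so that $\|N\|_F=\Omega(\sqrt m\,\eps)$, our Frobenius residual is at
most $(1+O(\eps/\gamma))\|N\|_F$ for every $m$. In the $1$-norm setting, the
residual is at most $(1+O(\eps/\gamma))\eps$, and it is $O(\eps^2/\gamma)$ if an
exact anchored factorization exists. To our knowledge, no earlier result for
near-separable matrices bounds the excess by $o(\eps)$.

There are two costs. The algorithm solves $O(m^2)$ convex problems and is much
slower than SPA. It also requires $F$ to have full column rank, as SPA does,
while the algorithms of \cite{Aro12,Bit12} do not. We have not tried to optimize
the constants.

\section{Analysis of the Residual of Algorithm \ref{Alg: main}}\label{Sec: upper}

In the first two subsections, we fix an $(\eps,\gamma)$-anchored factorization
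$(F,W)$ with $\delta\le1/1000$. We show that $F$ belongs to $\NC$, and then that
the linearization is accurate on $\NC$ up to a change of weights.

\subsection{Preliminaries}

The indices $i(j)$ are distinct, since $\|f_j-f_k\|\ge2\gamma>2\eps$ for $j\ne k$.
In this subsection only, we replace $w_{i(j)}$ by $e_j$ for every $j$. This
preserves Definition \ref{Def: anchored}. Every point of $\CC$ is within $\eps$ of
$F\Delta$, and conversely. Therefore,
\begin{equation}\label{Eq: D}
 \bigl|D(i,l)-\dist(F(2w_l-w_i),F\Delta)\bigr|\le4\eps.
\end{equation}

\begin{lemm}\label{Lemm: select}
 For each candidate $i$, there are an index $j$ and a vector $z\in\Delta$ such that
 \begin{equation}\label{Eq: type}
  \|F(w_i+z-2e_j)\|\le8\eps,\qquad w_i(j)\ge1-8\delta,\qquad z(j)\ge1-8\delta.
 \end{equation}
 The index $j$ is unique; call it the type of $i$. The output $\IC$ of
 Algorithm \ref{Alg: select} contains exactly one candidate of each type
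 $j=1,\ldots,r$.
\end{lemm}
\begin{proof}
 Let $i$ be a candidate. The point $\sum_jw_i(j)\wt a_{i(j)}$ is within $2\eps$ of
 $\wt a_i$, so it is not in the convex hull of step 2. Thus, $D(i,i(j))\le4\eps$
 for some $j$. By (\ref{Eq: D}), some $z\in\Delta$ satisfies the first inequality
 of (\ref{Eq: type}). Definition \ref{Def: anchored}(c) then gives
 $(1-w_i(j))+(1-z(j))\le8\delta$, which implies the other two. The type is unique
 because $w_i(j)>1/2$.

 Next, we show that $i(j)$ is a candidate, so that every type occurs. If
 $w_l(j)\ge1/2$, then $2w_l-e_j\in\Delta$, and (\ref{Eq: D}) gives
 $D(i(j),l)\le4\eps$. Hence, each point of the convex hull in step 2 for $i(j)$ is
 within $\eps$ of some $Fw$ with $w(j)\le1/2$. Its distance from $\wt a_{i(j)}$ is
 at least $\gamma/2-2\eps>2\eps$.

 Finally, let $i$ and $l$ be candidates, and take $j$ and $z$ for $i$ as in
 (\ref{Eq: type}). If $l$ has type $j$, then $2w_l+z-2e_j\in\Delta$. This vector
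 differs from $2w_l-w_i$ by $w_i+z-2e_j$, so $D(i,l)\le12\eps$. If $l$ has another
 type, the $j$th element of $2w_l-w_i$ is at most $24\delta-1$, so
 $D(i,l)\ge(1-24\delta)\gamma-4\eps>12\eps$. Step 3 therefore keeps one candidate
 of each type.
\end{proof}

We order the columns of $F$ and the rows of $W$ so that $b_j$ has type $j$. For a
fixed direction $u$, define the {\it slack} of $w\in\Delta$ by
\[
 s(w)=h_B(u)-u^\top Bw\ge0.
\]
Since $h_B(u)\ge0$, we have $\sum_jw(j)s(e_j)\le s(w)$. By (\ref{Eq: duality}), a
nonnegative matrix $G$ belongs to $\NC$ if and only if
\begin{equation}\label{Eq: N dual}
 |u^\top(g_j-b_j)|\le10\eps+9\delta\,s(e_j)
 \quad\mbox{for all $j$ and all directions $u$.}
\end{equation}

\begin{lemm}\label{Lemm: start}
 The matrix $B$ has the following properties.
 \begin{enumerate}[{\normalfont (a)}]
  \item $\|Bx\|\ge0.98\gamma\|x\|_1$ for all $x\in\Real^r$.
  \item $\|\wt a_i-Bv_i\|\le10\eps$ for all $i$.
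  \item $F\in\NC$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 Let $b_j=\wt a_i$, and take $z$ as in (\ref{Eq: type}). We have
 $\|b_j-Fw_i\|\le\eps$ and $\|w_i-e_j\|_1\le16\delta$. Since this holds for every
 $j$, we get $\|Bx\|\ge((1-16\delta)\gamma-\eps)\|x\|_1$, which proves (a).

 Fix a direction $u$, and put $t_j=h_F(u)-u^\top f_j\ge0$. Every $w\in\Delta$
 satisfies $u^\top(Fw-f_j)\le(1-w(j))t_j$. Applying this to $w_i$ and to $z$, and
 using (\ref{Eq: type}), we obtain
 \begin{align*}
  u^\top(b_j-f_j)&\le\eps+u^\top(Fw_i-f_j)\le\eps+8\delta t_j,\\
  u^\top(f_j-b_j)&\le9\eps+u^\top(Fz-f_j)\le9\eps+8\delta t_j.
 \end{align*}
 Either $h_F(u)=0$ or $t_j=0$ for some $j$. In both cases,
 $h_F(u)\le h_B(u)+9\eps$. By (\ref{Eq: duality}), every point of $F\Delta$ is
 within $9\eps$ of $B\Delta$, and (b) follows.

 The same inequality gives $t_j\le s(e_j)+9\eps+|u^\top(f_j-b_j)|$. Consequently,
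 \[
  (1-8\delta)\,|u^\top(f_j-b_j)|\le9(1+8\delta)\eps+8\delta\,s(e_j).
 \]
 As $\delta\le1/1000$, this implies (\ref{Eq: N dual}) for $G=F$, even with
 $9.2\eps$ in place of $10\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: upper}}

The main step is the next proposition. It says that, near a point $Bv$, the
simplex $G\Delta$ agrees to second order with a translate of $B\Delta$. The
translation is affine in $G$, which is what makes the problem convex.

\begin{prop}\label{Prop: translate}
 Let $G\in\NC$, $X=G-B$ and $v\in\Delta$. Let $p$ satisfy $\|p-Bv\|\le12\eps$.
 \begin{enumerate}[{\normalfont (a)}]
  \item If $p\in G\Delta$, then $\dist(p,B\Delta+Xv)\le700\,\eps\delta$.
  \item If $p\in B\Delta+Xv$, then $\dist(p,G\Delta)\le1200\,\eps\delta$.
 \end{enumerate}
\end{prop}
\begin{proof}
 Write $p=Bw+Xz$ with $w\in\Delta$, where $z=w$ in case (a) and $z=v$ in case (b).
 By the definition of $\NC$, each $x_j$ is within $10\eps$ of a vector $By$ with
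 $\|y\|_1\le18\delta$. Since $z\in\Delta$, the same is true of $Xz$. For the
 corresponding $y$, we have $\|B(w-v+y)\|\le22\eps$. Lemma \ref{Lemm: start}(a)
 yields
 \begin{equation}\label{Eq: weights}
  \|w-v\|_1\le22\delta/0.98+18\delta\le41\delta.
 \end{equation}

 Fix a direction $u$. Summing (\ref{Eq: N dual}) with weights $q(j)$ gives
 \begin{equation}\label{Eq: Xq}
  |u^\top Xq|\le10\eps+9\delta\,s(q)\quad\mbox{for all } q\in\Delta.
 \end{equation}
 Hence,
 \[
  s(v)-s(w)=u^\top(p-Bv)-u^\top Xz\le22\eps+9\delta\,(s(v)+s(w)),
 \]
 which implies $s(v)\le23\eps+2s(w)$. Now use (\ref{Eq: N dual}),
 (\ref{Eq: weights}) and $|w(j)-v(j)|\le w(j)+v(j)$ to obtain
 \begin{align}
  |u^\top X(w-v)|
  &\le10\eps\|w-v\|_1+9\delta\,(s(w)+s(v))\nonumber\\
  &\le617\,\eps\delta+27\delta\,s(w).\label{Eq: key}
 \end{align}
 The last term may be large, but it is only a small fraction of the slack.

 In case (a), $p-Xv=Bw+X(w-v)$. Thus,
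 \[
  u^\top(p-Xv)\le h_B(u)-s(w)+617\,\eps\delta+27\delta\,s(w)
  \le h_B(u)+617\,\eps\delta,
 \]
 and the claim follows from (\ref{Eq: duality}).

 In case (b), put $s'=h_G(u)-u^\top Gw\ge0$. Either $h_B(u)=0$ or $s(e_j)=0$ for
 some $j$, so (\ref{Eq: N dual}) gives $h_G(u)\ge h_B(u)-10\eps$. Together with
 (\ref{Eq: Xq}), this shows $s'\ge(1-9\delta)s(w)-20\eps$. Hence,
 $s(w)\le2s'+21\eps$ and $27\delta\,s(w)\le s'+567\,\eps\delta$. Since
 $p=Gw-X(w-v)$, inequality (\ref{Eq: key}) yields
 \[
  u^\top p\le h_G(u)-s'+617\,\eps\delta+27\delta\,s(w)
  \le h_G(u)+1184\,\eps\delta.
 \]
 The claim again follows from (\ref{Eq: duality}).
\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: upper})]
 Here, $W$ is the original weight matrix. By Lemma \ref{Lemm: start}, $F\in\NC$
 and $\|Fw_i-Bv_i\|\le11\eps$. Proposition \ref{Prop: translate}(a) provides
 $y_i\in\Delta$ with
 \[
  \|Fw_i-By_i-(F-B)v_i\|\le700\,\eps\delta\le0.7\eps.
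 \]
 Thus, $(F,Y)$ is feasible for $\mathsf{R}(B,V)$, and the matrix $P$ of step 3
 satisfies
 \[
  \|\wt A-P\|\le\|\wt A-FW\|+700\,\nu\eps\delta.
 \]
 The constraints of $\mathsf{R}(B,V)$ and Lemma \ref{Lemm: start}(b) give
 $\|p_i-Bv_i\|\le12\eps$. Proposition \ref{Prop: translate}(b) with $G=F'$ then
 gives $\|P-F'W'\|\le1200\,\nu\eps\delta$. Adding the two bounds proves the
 inequality, with constant $1900$.

 It remains to consider the running time on rational input. Membership in $\NC$
 is expressed by $2r$ norm constraints with auxiliary variables in $\Delta$. In
 the $1$-norm setting, all subproblems are linear programs of polynomial size. In
 the Euclidean setting, the distance computations are convex quadratic programs,
 and $\mathsf{R}(B,V)$ is a second-order cone or semidefinite program with a
 bounded feasible region. The point $(F,Y)$ satisfies every norm constraint with
 margin at least $0.3\eps$. Moving it slightly into the interior of the orthant
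 and of the simplices shows that the region contains a ball whose radius has
 polynomially many bits. The ellipsoid method therefore finds, in polynomial
 time, a feasible point within $100\,\eps\delta$ of the optimal value. This
 suffices for the constant $2000$.
\end{proof}

\subsection{Upper Bounds in Corollaries \ref{Coro: global} and \ref{Coro: ratio}}

Corollary \ref{Coro: ratio}(a) follows from Remark \ref{Rem: search} with
$\eps=\|N\|_2\le\|N\|$ and $\gamma=\sigma_{\min}(F)/\sqrt r$.

\begin{proof}[(Proof of the upper bound in Corollary \ref{Coro: global})]
 Since $(F,W)$ has residual at most $\eps$, we may restrict the infimum to pairs
 with $\|\wt A-F^*W^*\|_1\le\eps$. By Theorem \ref{Theo: upper}, it is enough to
 show that each such pair is $(22\eps/\rho,\rho/2)$-anchored after rescaling.

 Summing and normalizing the rows that belong to a single column of $F$ gives a
 nonnegative matrix $L$ with $LF=I$ and $\|L\|_1\le1/\rho$. In particular,
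 $\|Fx\|_1\ge\rho\|x\|_1$. Put $\tau=2\eps/\rho$ and $T=LF^*\ge0$. Let $H$ consist
 of the columns of $W^*$ at the positions of the identity block of $W$. Then,
 \[
  \|F^*H-F\|_1\le2\eps\le\tau,\qquad \|TW^*-W\|_1\le\tau,\qquad \|TH-I\|_1\le\tau.
 \]
 So $T$ is nonsingular, and we can rescale the pair so that every column of $T$
 sums to one. The columns of $W^*$ then sum to at most $1+\tau$.

 Since $(TH)_{jj}\ge1-\tau$, each row of $T$ has an element of size at least
 $(1-\tau)/(1+\tau)\ge1-2\tau$. These elements lie in distinct columns. After a
 permutation, $\|T-I\|_1\le4\tau$, and hence
 $\|H-I\|_1\le4\tau(1+\tau)+\tau\le6\tau$. The identity
 $F^*-F=(F^*H-F+F(I-H))H^{-1}$ now gives $\|F^*-F\|_1\le8\tau$. It follows that
 $\|(1+\tau)F^*-F\|_1\le10\tau\le\rho/2$. Therefore, the pair
 $((1+\tau)F^*,W^*/(1+\tau))$ is $(11\tau,\rho/2)$-anchored.
\end{proof}

\section{Analysis of the Hardness of the Second-Order Term}\label{Sec: lower}

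Like Vavasis \cite{Vav09}, we reduce from satisfiability. Our construction places
the truth values in elements of order $\delta$ and tests them in elements of
order $\delta^2$. In this section, $\delta\in(0,1]$ is a free parameter, and the
letters for auxiliary matrices are assigned anew. We use the following
consequence of the PCP theorem.

\begin{theo}[Proposition 2.1.2 of \cite{Fei98}]\label{Theo: Feige}
 Consider CNF formulas in which each clause has exactly three literals on distinct
 variables, and each variable occurs in exactly five clauses. For some constant
 $\beta>0$, it is NP-hard to distinguish the satisfiable formulas from those in
 which every assignment violates at least a $\beta$ fraction of the clauses.
\end{theo}

\subsection{Construction}

Take such a formula, with a set $\VC$ of $n$ variables. Let $\TC$ be the set of
all $2n$ literals and $5n/3$ clauses. For $v\in\VC$, let $\TC_v$ consist of the
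two literals of $v$ and the five clauses in which $v$ occurs. The variable $v$ has
six {\it edges}, each a two-element subset of $\TC_v$. One consists of the two
literals of $v$. The others are the pairs $\{\ell,C\}$, where $\ell$ is a literal
of $v$ and $C$ is a clause containing $\ell$. Let $\EC$ be the set of all $6n$
edges.

Define zero-one matrices $U\in\Real^{\TC\times\VC}$, $P\in\Real^{\EC\times\TC}$
and $J\in\Real^{\EC\times\VC}$ by
\[
 U_{tv}=1\iff t\in\TC_v,\qquad
 P_{et}=1\iff t\in e,\qquad
 J_{ev}=1\iff e\mbox{ is an edge of }v.
\]
Obtain $Q$ from $UU^\top$ by two changes. For every literal $\ell$ with negation
$\bar\ell$, lower the $(\ell,\bar\ell)$th element from $1$ to $0$. For every
clause $C$, lower the $(C,C)$th element from $3$ to $2$. Set
\[
 M=\begin{pmatrix}
  I&\delta U&\delta^2Q&\delta^2QP^\top\\
  0&I&\delta U^\top&\delta(PU-J)^\top\\
  0&0&I&P^\top\\
  P&\delta(PU-J)&\delta^2PQ&\delta^2(PQP^\top+JJ^\top)
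 \end{pmatrix}.
\]
The rows and the columns are both indexed by $\TC,\VC,\TC',\EC$, in this order,
where $\TC'=\{t':t\in\TC\}$ is a copy of $\TC$. The $r=25n/3$ indices in the first
three blocks are the {\it core indices}.

If $e$ is an edge of $v$, then $(PU)_{ev}=2$. Thus, $M\ge0$ and
$M_{ev}=M_{ve}=\delta$. Every row and every column of $M$ has $O(1)$ nonzero
elements, each of size $O(1)$.

\begin{lemm}\label{Lemm: complete}
 For $X\in\Real^{\TC\times\VC}$, put $Z=Q-XX^\top$ and
 \begin{align*}
  F_X&=\begin{pmatrix}
   I&\delta X&\delta^2Z\\
   0&I&\delta(U-X)^\top\\
   0&0&I\\
   P&\delta(PX-J)&\delta^2(PZ+JX^\top)
  \end{pmatrix},\\
  W_X&=\begin{pmatrix}
   I&\delta(U-X)&0&\delta^2XJ^\top\\
   0&I&\delta X^\top&\delta(PX-J)^\top\\
   0&0&I&P^\top
  \end{pmatrix}.
 \end{align*}
 Then, $M=F_XW_X$, and $M$ has rank $r$. If the formula is satisfiable, both
 factors are nonnegative for some $X$ with $0\le X\le U$.
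\end{lemm}
\begin{proof}
 The identity follows by block multiplication, using $XX^\top+Z=Q$. For instance,
 the last block of the product is $\delta^2$ times
 \[
  PXJ^\top+(PX-J)(PX-J)^\top+(PZ+JX^\top)P^\top=PQP^\top+JJ^\top.
 \]
 The core submatrix of $M$ is unit triangular, so the rank is $r$.

 Given a satisfying assignment, put $X_{tv}=1$ if $t$ is the true literal of $v$
 or a clause containing the false literal of $v$. Put $X_{tv}=0$ otherwise. Then,
 $0\le X\le U$. Each edge of $v$ contains some $t$ with $X_{tv}=1$, so $PX\ge J$.
 We have $XX^\top\le UU^\top$ and $(XX^\top)_{\ell\bar\ell}=0$. Moreover,
 $(XX^\top)_{CC}$ is the number of false literals in $C$, which is at most two.
 Hence, $Z\ge0$, and all blocks are nonnegative.
\end{proof}

\subsection{Reading an Assignment from an Approximate Factorization}

Let $\tau\in(0,1/10)$ and $\zeta\in(0,1)$ be constants to be chosen. Suppose that
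$F'$ and $W'$ are nonnegative, have inner dimension $r'\le r+\zeta n$, and satisfy
\begin{equation}\label{Eq: small residual}
 \|R\|_F\le\zeta\delta^2\sqrt n
 \quad\mbox{for}\quad M'=F'W' \ \mbox{and}\ R=M'-M.
\end{equation}
We view $M'$ as a sum of $r'$ nonnegative {\it terms}, each the product of a
column of $F'$ and a row of $W'$. The next lemma matches most terms with core
indices. We write $O_\tau(\cdot)$ when the constant depends on $\tau$, and
$\Lambda(a,b)$ for the set of core indices $l$ with $M_{al}M_{lb}>0$.

\begin{lemm}\label{Lemm: structure}
 There is a set $\GC$ containing all but $O_\tau(\sqrt\zeta\,n)$ indices, and each
 core index $a\in\GC$ can be given its own term, also labeled $a$, so that the
 following hold after rescaling the columns of $F'$ and the rows of $W'$.
 \begin{enumerate}[{\normalfont (a)}]
  \item $|R_{ab}|\le\tau\delta^2$ for $a,b\in\GC$.
  \item $F'_{aa}=W'_{aa}=1+O(\tau)$ for every core index $a\in\GC$.
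  \item If $a,b\in\GC$, $M_{ab}>0$ and $\Lambda(a,b)\subseteq\GC$, then
   \[ M_{ab}=\sum_{l\in\Lambda(a,b)}F'_{al}W'_{lb}+O(\tau\delta). \]
 \end{enumerate}
\end{lemm}
\begin{proof}
 Call an index $a$ {\it accurate} if row $a$ and column $a$ of $R$ both have
 $2$-norm at most $\tau\delta^2$. By (\ref{Eq: small residual}), at most
 $2\zeta^2n/\tau^2$ indices are not accurate.

 First, we match terms with indices. For a term $k$ and a core index $a$, put
 $\pi_{ak}=F'_{ak}W'_{ka}$. Choose a core index maximizing $\pi_{ak}$ as the
 {\it owner} of $k$, and let $\phi_k$ be the sum of $\pi_{ak}$ over the other core
 indices. For each core index $a$, we have $\sum_{b\ne a}\pi_{bk}\ge\phi_k$. With
 $a$ and $b$ ranging over core indices, this gives
 \[
  \sum_k\phi_k^2\le\sum_k\sum_{a\ne b}\pi_{ak}\pi_{bk}
  =\sum_{a\ne b}\sum_k(F'_{ak}W'_{kb})(F'_{bk}W'_{ka})
  \le\sum_{a\ne b}M'_{ab}M'_{ba}.
 \]
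 The core submatrix of $M$ is triangular, so $M_{ab}M_{ba}=0$ in this sum. The
 right side is therefore at most $2\|M\|_F\|R\|_F+\|R\|_F^2=O(\zeta n)$. The
 Cauchy--Schwarz inequality gives $\sum_k\phi_k=O(\sqrt\zeta\,n)$.

 It follows that all but $q=O_\tau(\sqrt\zeta\,n)$ core indices $a$ are accurate
 and receive at most $\tau$ of $M'_{aa}=\sum_k\pi_{ak}$ from terms they do not
 own. Each of them receives at least $1-2\tau$ from its own terms, so it owns at
 least one. At most $r'-(r-q)\le q+\zeta n$ of them own two or more. Call the
 remaining ones {\it regular}, and label the term of a regular index $a$ by $a$.
 Since $1-2\tau\le\pi_{aa}\le1+\tau$, rescaling gives (b) for all regular indices.

 Next, let $S$ be the sum of the unlabeled terms. Then, $0\le S\le M'$, and $S$
 has rank at most $2q+2\zeta n$. Let $\Gamma$ be the set of positions $(a,b)$ with
 $M_{ab}>0$ and $S_{ab}>\tau\delta$. The rows and columns of $M$ have $O(1)$
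 nonzero elements. We can therefore greedily choose $g=\Omega(|\Gamma|)$ positions
 $(a_i,b_i)\in\Gamma$ such that $M_{a_ib_j}=0$ for all $i\ne j$. The diagonal
 elements of the $g$-by-$g$ matrix $(S_{a_ib_j})$ exceed $\tau\delta$, and its
 off-diagonal part has Frobenius norm at most $\|R\|_F$. Applying the
 Eckart--Young theorem to its diagonal part, we get
 \[
  (g-\mathrm{rank}(S))\,\tau^2\delta^2\le\|R\|_F^2\le\zeta^2\delta^4n.
 \]
 Hence, $|\Gamma|=O_\tau(\sqrt\zeta\,n)$.

 Let $\GC$ consist of the regular core indices and the accurate indices in $\EC$,
 except those that occur in a position of $\Gamma$. It has the stated size, and
 (a) and (b) hold. For (c), note that $|R_{ab}|$ and $S_{ab}$ are at most
 $\tau\delta$. It remains to bound the contribution of the regular indices
 $l\notin\Lambda(a,b)$. For such $l$, we have $\pi_{ll}\ge1/2$ and
 $M_{al}M_{lb}=0$, so
 \[
  F'_{al}W'_{lb}=\frac{(F'_{al}W'_{ll})(F'_{ll}W'_{lb})}{\pi_{ll}}
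  \le2M'_{al}M'_{lb}=2(M_{al}R_{lb}+R_{al}M_{lb}+R_{al}R_{lb}).
 \]
 Since $a$ and $b$ are accurate, the Cauchy--Schwarz inequality bounds the sum
 over $l$ by $O(\tau\delta^2)$.
\end{proof}

\begin{prop}\label{Prop: sound}
 There is an absolute constant $\zeta>0$ with the following property. If every
 assignment violates at least a $\beta$ fraction of the clauses, then all
 nonnegative $F'$ and $W'$ of inner dimension at most $r+\zeta n$ satisfy
 $\|M-F'W'\|_F>\zeta\delta^2\sqrt n$.
\end{prop}
\begin{proof}
 Suppose that (\ref{Eq: small residual}) holds, and apply
 Lemma \ref{Lemm: structure}. Call a variable $v$ {\it good} if $\GC$ contains
 $v$, the six edges of $v$, and both $t$ and $t'$ for all $t\in\TC_v$. Each index
 concerns at most three variables, so all but $O_\tau(\sqrt\zeta\,n)$ variables
 are good. For a good variable $v$ and $t\in\TC_v$, put
 \[
  x_{tv}=F'_{tv}/\delta\quad\mbox{and}\quad y_{tv}=W'_{vt'}/\delta.
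 \]

 Let $e$ be an edge of $v$, and let $t\in e$. The block form of $M$ shows that
 \[
  \Lambda(t,v)=\{t,v\},\quad\Lambda(e,t)=\{t\},\quad
  \Lambda(v,t')=\{v,t'\},\quad\Lambda(t',e)=\{t'\}.
 \]
 The elements of $M$ at these four positions are $\delta,1,\delta,1$. Parts (b)
 and (c) of Lemma \ref{Lemm: structure} give
 \begin{alignat*}{2}
  W'_{tv}/\delta+x_{tv}&=1+O(\tau),&\qquad F'_{et}&=1+O(\tau),\\
  F'_{vt'}/\delta+y_{tv}&=1+O(\tau),&\qquad W'_{t'e}&=1+O(\tau).
 \end{alignat*}
 By nonnegativity, $\sum_{t\in e}F'_{et}W'_{tv}\le M'_{ev}$ and
 $\sum_{t\in e}F'_{vt'}W'_{t'e}\le M'_{ve}$. By part (a), both right sides are at
 most $(1+\tau)\delta$. Since $e$ has two elements, we obtain
 \begin{equation}\label{Eq: cover}
  \sum_{t\in e}x_{tv}\ge1-O(\tau)\quad\mbox{and}\quad
  \sum_{t\in e}y_{tv}\ge1-O(\tau).
 \end{equation}
 Similarly, the block $\delta^2Q$ of $M$ gives
 \begin{equation}\label{Eq: pack}
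  x_{\ell v}\,y_{\bar\ell v}\le\tau\quad\mbox{and}\quad
  \sum_{v\ \mathrm{in}\ C}x_{Cv}\,y_{Cv}\le2+\tau.
 \end{equation}
 The first inequality holds for both literals $\ell$ of a good variable $v$, and
 the second for every clause $C$ whose three variables are good.

 For each good $v$, declare true a literal $\ell$ with
 $x_{\ell v}\ge x_{\bar\ell v}$. Assign the other variables arbitrarily. For small
 $\tau$, (\ref{Eq: cover}) gives $x_{\ell v}\ge1/3$. Using (\ref{Eq: pack}) and
 (\ref{Eq: cover}) alternately, we get $y_{\bar\ell v}\le3\tau$, then
 $y_{\ell v}\ge1-O(\tau)$, and then $x_{\bar\ell v}=O(\tau)$. If a clause $C$
 contains the false literal $\bar\ell$, then (\ref{Eq: cover}) for the edge
 $\{\bar\ell,C\}$ shows that $x_{Cv}$ and $y_{Cv}$ are at least $1-O(\tau)$.

 A violated clause with three good variables would thus give $3-O(\tau)\le2+\tau$.
 We fix $\tau$ small enough to exclude this. The assignment then violates only
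 $O_\tau(\sqrt\zeta\,n)$ clauses. For a sufficiently small $\zeta$, this is less
 than a $\beta$ fraction of the $5n/3$ clauses, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: lower}}

\begin{proof}[(Proof of Theorem \ref{Theo: lower})]
 Let $D$ be diagonal, with elements $1$ at the core indices and $1/2$ at the edges.
 Put $\wt A=MD$, so that $d=m=43n/3$. Let $F_0$ and $W_0$ be the factors of
 Lemma \ref{Lemm: complete} at $\delta=0$; they do not depend on $X$. The columns
 of $W_0D$ sum to one, and the first $r$ of them form the identity. The first $r$
 rows of $F_0$ form the identity. Each row of $P$ has two ones, and each column has
 at most six. Thus, $\|F_0\|_1\le7$ and
 $1\le\sigma_{\min}(F_0)\le\|F_0\|_2\le\sqrt{13}$.

 Suppose that the formula is satisfiable, and take $X$ from
 Lemma \ref{Lemm: complete}. The columns of $W_XD$ sum to at most $1+C_1\delta$ for
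 an absolute constant $C_1$. Put
 \[
  F=(1+C_1\delta)F_X\quad\mbox{and}\quad W=W_XD/(1+C_1\delta).
 \]
 Then, $\wt A=FW$, and the columns of $W$ lie in $\Delta$. Both $F$ and the matrix
 of the first $r$ columns of $\wt A$ differ from $F_0$ in $O(1)$ elements per row
 and per column, each by $O(\delta)$. These differences have $1$-norm and $2$-norm
 $O(\delta)$. Hence, case (a) holds if $\delta=\eps/C_2$ for a large absolute
 integer $C_2$ and $\eps\le\eps_0$.

 Suppose instead that every assignment violates a $\beta$ fraction of the clauses.
 For nonnegative factors of inner dimension at most $r+\zeta n$,
 Proposition \ref{Prop: sound} gives
 \begin{equation}\label{Eq: gap}
  \|\wt A-F'W'\|_F\ge\tfrac12\|M-F'W'D^{-1}\|_F\ge\tfrac12\zeta\delta^2\sqrt n.
 \end{equation}
 This is case (b), because $\|\cdot\|_F\le\sqrt m\,\|\cdot\|_1$. The theorem now
 follows from Theorem \ref{Theo: Feige}.
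\end{proof}

\begin{proof}[(Proof of the lower bounds in Corollaries \ref{Coro: global} and
 \ref{Coro: ratio})]
 For every formula, the matrix $MD/7$ is within $O(\delta)$ of $(F_0/7)(W_0D)$ in
 the $1$-norm. It thus satisfies the hypotheses of Corollary \ref{Coro: global}
 with $\rho=1/7$ when $\delta$ is a small constant multiple of $\eps$. The infimum
 is zero in the satisfiable case, and it is $\Omega(\eps^2)$ in the other case by
 (\ref{Eq: gap}).

 For Corollary \ref{Coro: ratio}(b), let $\wt A$ consist of $n^k$ copies of $MD$
 side by side, where $k$ is a constant. Choose a rational $\delta$ within a factor
 of two of $c_1m^{-a}/\sqrt r$, where $c_1$ is a small absolute constant.

 In the satisfiable case, $\wt A=F(W,\ldots,W)$. Replacing the first $r$ weight
 vectors by the identity puts $\wt A$ in the form (\ref{Eq: model}), with $N$
 supported on $r$ columns. We have $\|N\|_2=O(\delta)$ and
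 $\|N\|_F=O(\delta\sqrt n)$. Also, $N\ne0$ because of the factor $1+C_1\delta$ in
 $F$. The noise condition therefore holds with $\mu=m^{-a}$. An algorithm with
 ratio $m^b$, in either norm, would return a residual of $2$-norm
 $O(m^b\delta\sqrt n)$.

 In the other case, (\ref{Eq: gap}) applies to each copy. Every residual has
 Frobenius norm $\Omega(\delta^2\sqrt m)$, and hence $2$-norm
 $\Omega(\delta^2\sqrt{m/n})$, since $d=O(n)$. The quotient of this bound and the
 preceding one is $\Omega(m^{1/2-a-b}n^{-3/2})$. It tends to infinity when $k$ is
 large enough. The algorithm would therefore distinguish the two cases of
 Theorem \ref{Theo: Feige}.
\end{proof}

\end{document}
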